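\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[sc]{titlesec}
\usepackage[T1]{fontenc}

\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\tht}{\theta}
\newcommand{\ze}{\zeta}
\newcommand{\si}{\sigma}
\newcommand{\ph}{\varphi}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\bT}{\mathbb T}
\newcommand{\bC}{\mathbb C}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\db}{\bar\partial}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

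\title{\textsc{Complete asymptotic expansions for the whole spectrum of a class of non-Hermitian Toeplitz matrices with a power singularity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the eigenvalues $\la_{j,n}$ of the Toeplitz matrices generated by $a(t)=t^{-1}(1-t)^{\al}f(t)$. We assume that $0<\al<2$, $\al\ne1$, that $f$ is a zero-free $C^\infty$ function with winding number zero, and that $a$ traces a Jordan curve with $a'(t)\ne0$ for $t\ne1$. Bogoya, Grudsky, and Serra-Capizzano found a complete expansion for the eigenvalues that stay away from the origin, when $\al<1$, the matrix is Hessenberg, and $f$ is analytic off $t=1$. We remove these four restrictions. We prove one complete expansion in terms of $1/|j|$ and another in terms of $|j|/n$, both with remainders uniform in $j$ and $n$. Together they give the whole spectrum with relative error $O(n^{-K})$ for every $K$. Eigenvalues attached to multiple zeros of the Mittag-Leffler function $E_{\al,\al}$ are described through their power sums. There are finitely many of them, and we show that there are none for $\al<1$.

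For the Hessenberg matrices of our class with $\al<1$, it follows that the expansion of the extreme eigenvalues conjectured by the same authors holds to every order for each fixed $j$. The conjectured uniformity in $j$ fails, and we prove a corrected uniform bound.
\medskip\\
\noindent\textbf{MSC Classes}: Primary 15B05, 47B35. Secondary 15A18, 33E12, 41A60.
\end{abstract}

\section{Introduction}

An integrable function $a$ on the unit circle $\bT$, with Fourier coefficients
\[a_k\equiv\frac1{2\pi}\int_{-\pi}^{\pi}a(\e^{\ii\tht})\e^{-\ii k\tht}\dd\tht,\qquad k\in\bZ,\]
generates the Toeplitz matrices $T_n(a)\equiv(a_{j-k})_{j,k=0}^{n-1}$, whose determinants we call $D_n(a)$. We write $\cR(a)$ for the range of $a$ and, if it is a Jordan curve, $\cD(a)$ for its interior. The space $H^\infty$ consists of the bounded functions whose Fourier coefficients of negative index vanish. Powers and logarithms are principal unless another branch is specified. This paper concerns the generating functions
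\[a(t)=\frac{b(t)}t,\qquad b(t)=(1-t)^\al f(t),\]
under the following conditions.
\begin{enumerate}[(i)]
\item We have $\al>0$. The function $f\in C^\infty(\bT)$ has no zeros, has winding number zero about the origin, and is normalized by $f(1)=1$.
\item We have $\al\in(0,2)\setminus\{1\}$. The function $a$ is injective on $\bT$, and $a'(t)\ne0$ for $t\ne1$.
\end{enumerate}

If $f\in H^\infty$, then $T_n(a)$ is lower Hessenberg; in general it is a full matrix. The formula
\begin{equation}\label{eq:polar}
a(\e^{\ii\tht})=-\Big(2\sin\frac\tht2\Big)^{\al}\e^{\ii(\al/2-1)(\tht-\pi)}f(\e^{\ii\tht}),\qquad0\le\tht\le2\pi,
\end{equation}
shows that (ii) holds for every $\al\in(0,2)\setminus\{1\}$ if, for instance, $f$ is positive or $C^1$-close to $1$. The choice $f=1$ gives the shifted Gr\"unwald matrices used to discretize fractional diffusion equations.

The approach of the eigenvalues to $\cR(a)$ for singular symbols was examined by Lee, Dai, and Bettelheim \cite{LDB} and by Dai, Geary, and Kadanoff \cite{DGK}. For Hessenberg matrices, Bogoya, B\"ottcher, and Grudsky \cite{BBG} proved a two-term formula for the \emph{inner} eigenvalues, those outside a fixed neighborhood of zero. Bogoya, Grudsky, and Malysheva \cite{BGM} found the leading term of the \emph{extreme} ones, those nearest to zero, for $\al<1$.

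The closest work is that of Bogoya, Grudsky, and Serra-Capizzano \cite{BGS}. Its Theorem~2.1 expands the inner eigenvalues to all orders in the scale $\log^\ell(n)/n^{\al r+m}$, assuming that $0<\al<1$, that $f\in H^\infty$, and that $f$ continues analytically across $\bT\setminus\{1\}$. (The condition $a'\ne0$ is implicit there, since the first coefficient contains $\log a'$.) For the extreme eigenvalues, \cite{BGS} conjectures an expansion when $\al<1$ and leaves $\al>1$ open. For the Hermitian symbol $|1-t|^\al$, Wszo\l a \cite{W} recently gave a two-term formula valid for all indices.

In the Hessenberg case, $D_n(a-\la)$ is a multiple of the derivative of a Faber polynomial. Leading asymptotics of Faber polynomials for domains with corners are due to Mi\~na-D\'iaz \cite{M}, and the Mittag-Leffler function enters the limit of their norms \cite{F}.

Under (i) and (ii) alone, we obtain expansions of every order that cover all $n$ eigenvalues. Section~\ref{sc:inner} proves an expansion in which the large parameter is the index $j$ rather than $n$, so that no neighborhood of zero has to be removed. Section~\ref{sc:extreme} proves the complementary expansion in $|j|/n$ and settles the conjecture of \cite{BGS} for the symbols of its main theorem. It also treats a fixed number of extreme eigenvalues for every $\al>0$. Section~\ref{sc:num} contains a small numerical check, and Section~\ref{sc:end} discusses the excluded cases.

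\section{Inner eigenvalues}\label{sc:inner}

Throughout, $n$ is large and
\[N\equiv n+1,\qquad h\equiv\frac1N,\qquad \tht_{j,n}\equiv2\pi jh,\qquad I_n\equiv\Big\{j\in\bZ\setminus\{0\}\colon-\frac N2<j\le\frac N2\Big\}.\]
The set $I_n$ has $n$ elements. Our main result reads as follows.

\begin{theorem}\label{th:inner}
Let $a$ satisfy \textup{(i)} and \textup{(ii)}. For large $n$, the eigenvalues of $T_n(a)$, repeated according to algebraic multiplicity, can be labeled $\la_{j,n}$, $j\in I_n$, so that for every $K>0$
\begin{equation}\label{eq:inner}
\la_{j,n}=a(\e^{-\ii\tht_{j,n}})\bigg\{1+\sum_{\substack{r\ge0,\ m\ge1\\ \al r+m\le K}}\ \sum_{\ell=0}^{m}p_{r,m,\ell}(\tht_{j,n})\frac{\log^\ell|j|}{|j|^{\al r+m}}+O\Big(\frac1{|j|^{K}}\Big)\bigg\},
\end{equation}
where
\begin{itemize}
\item the constant in the remainder depends only on $a$ and $K$;
\item the functions $p_{r,m,\ell}$ depend only on $a$, are $C^\infty$ on $[-\pi,\pi]\setminus\{0\}$, and have finite one-sided limits at $0$.
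\end{itemize}
\end{theorem}

For $|j|\ge\eps n$, the substitution $|j|=N|\tht_{j,n}|/2\pi$ turns \eqref{eq:inner} into a series in $\log^\ell(N)/N^{\al r+m}$. This is the expansion of \cite{BGS}, written for the eigenvalue instead of its preimage under $a$, and on the grid of order $n+1$. Formula \eqref{eq:inner} remains an asymptotic expansion however slowly $|j|$ grows. Its first coefficients are given in \eqref{eq:first}.

As in \cite{BBG}, we split the determinant into the contributions of a pole and of the point $t=1$. Here this has to be done without analyticity, without a triangular structure, and uniformly as the pole approaches $1$. We then count the eigenvalues near zero, to be sure that none is missed.

We write $O(h^\infty)$ for a quantity that is $O(h^M)$ for every $M$. The positive constants $c,C$ are independent of $n$, $j$, and $\la$.

\subsection{Extension of the generating function}

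We put $t=\e^{-s}$, $s=x+\ii\tht$, $\partial=\frac12(\partial_x-\ii\partial_\tht)$, and $\db=\frac12(\partial_x+\ii\partial_\tht)$. Analytic continuation will be replaced by the classical device of almost analytic extension; compare \cite{MM}. Fix a smooth function $\chi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[-\frac12,\infty)$. The \emph{extension} of $F\in C^\infty(\bT)$ is
\[\widetilde F(s)\equiv\sum_{k\in\bZ}F_k\,\chi(k\re s)\,\e^{-ks}.\]
It is $2\pi\ii$-periodic, has bounded derivatives, and satisfies $\widetilde F(\ii\tht)=F(\e^{-\ii\tht})$. Only the terms with $|k\re s|\ge\frac12$ contribute to $\db\widetilde F$. Hence $\db\widetilde F$ and its derivatives are $O(|\re s|^M)$ for every $M$, uniformly for $F$ in bounded subsets of $C^\infty(\bT)$. In particular, the Taylor series of $\widetilde F$ at a point $\ii\tht$ contains only powers of $s-\ii\tht$.

Choose the smooth branch of $\log f$ that vanishes at $1$ and define, off the half-lines $(-\infty,0)+2\pi\ii\bZ$,
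\[A(s)\equiv\e^{s}(1-\e^{-s})^\al\exp\widetilde{\log f}(s).\]
Then $A(\ii\tht)=a(\e^{-\ii\tht})$ and $\db A=A\,\db\widetilde{\log f}$. For $|\im s|<2\pi$ we can write
\[A(s)=s^\al g(s),\qquad\partial A(s)=\al s^{\al-1}g_*(s).\]
Here $g$ and $g_*$ are smooth, $g(0)=g_*(0)=1$, and $\db g$, $\db g_*$ vanish to infinite order on the imaginary axis. The function $g$ has no zeros, and under (ii) $g_*$ has none near the segment $[-4\ii,4\ii]$. We take the continuous logarithms of $g$ and $g_*$ that vanish at $0$.

We regard $A$ as a function on the cylinder $\bC/2\pi\ii\bZ$, whose points we represent with $|\im s|\le\pi$. Fix angles $\frac\pi2<\ph_0<\ph_1<\ph<\pi$, with $\al\ph<\pi$ if $\al<2$. Let $S_\de$ be the part of the cylinder where $|\re s|\le\de$ and $|\arg s|\le\ph$, the origin included.

\begin{lemma}\label{lm:geom}
Assume \textup{(i)} and \textup{(ii)}. If $\de$ is small, then
\[|A(s)-A(s')|\ge c\operatorname{dist}(s,s')^2\qquad(s,s'\in S_\de).\]
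The part of $S_\de$ with $\re s<0$ is mapped into $\cD(a)$, and the part with $\re s>0$ into the exterior of $\cR(a)$. The curve $\tht\mapsto A(\ii\tht)$ is positively oriented.
\end{lemma}

\begin{proof}
Near $0$ we have $A=\xi^\al$, where $\xi=sg(s)^{1/\al}$ is a local diffeomorphism tangent to the identity. It sends the points of $S_\de$ near $0$ into a sector $|\arg\xi|\le\ph'<\min(\pi,\pi/\al)$. The power $\xi^\al$ is injective on this sector, so homogeneity and compactness give
\[|\xi^\al-\xi'^\al|\ge c|\xi-\xi'|(|\xi|+|\xi'|)^{\al-1}\ge c|\xi-\xi'|^2\]
for small $\xi,\xi'$. Near any other point of the imaginary axis, $A$ is an orientation preserving diffeomorphism, because $\db A=0\ne\partial A$ at that point. Thus the inequality holds locally. Since $A$ is injective on the axis, compactness yields it on $S_\de$ for small $\de$.

Each of the two parts of $S_\de$ is connected, and its image misses $\cR(a)$. The curve $A(\de+\ii\tht)$ winds once about $0$, so it cannot lie in the simply connected domain $\cD(a)$, which omits $0$. Hence the right part goes to the exterior. The other two assertions follow by looking at a neighborhood of $\ii\pi$.
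\end{proof}

If (ii) holds, fix such a $\de\le1$ and put $\Omega\equiv\overline{\cD(a)}$. Otherwise put $\de=1$ and $\Omega\equiv\{0\}$. Given $R>0$, let
\[\Omega_n\equiv\Omega\cup\{\la\colon|\la|\le Rh^\al\}.\]
Since $|A(s)|\ge c|s|^\al$ for $|\re s|\le1$, we can choose $L\ge1$ such that $L^\al\ge2R$ and $|A(s)|\ge2Rh^\al$ whenever, in addition, $|s|\ge Lh$. Together with Lemma~\ref{lm:geom}, this gives
\begin{equation}\label{eq:lower}
|A(s)-\la|\ge c(\re s)^{\max(2,\al)}\quad\text{if}\quad
\begin{cases}\la\in\Omega,\ \ 0<\re s\le\de,\quad\text{or}\\ \la\in\Omega_n,\ \ Lh\le\re s\le\de.\end{cases}
\end{equation}
The sets $\Omega$ and $\Omega_n$ are connected and contain $0$. Therefore $B_\la(s)\equiv\e^{-s}(A(s)-\la)$ has a periodic logarithm in these strips. For $k\ge1$ put
\[\ell_k(x,\la)\equiv\frac1{2\pi}\int_{-\pi}^\pi\log B_\la(x+\ii\tht)\,\e^{-k(x+\ii\tht)}\dd\tht.\]
Every smooth periodic function $F$ satisfies
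\begin{equation}\label{eq:ddx}
\frac{\mathrm d}{\mathrm dx}\int_{-\pi}^\pi F(x+\ii\tht)\dd\tht=2\int_{-\pi}^\pi\db F(x+\ii\tht)\dd\tht.
\end{equation}
This identity and an integration by parts on the line $\re s=\de$ give
\begin{align}
\ell_k(x,\la)&=\frac1{2\pi\ii k}\int_{\re s=\de}\frac{\partial_\tht A}{A-\la}\e^{-ks}\dd\tht-\frac1\pi\iint_{x\le\re s\le\de}\frac{\db A}{A-\la}\e^{-ks}\dd\tht\dd(\re s)\notag\\
&\equiv\int_{\re s\ge x}\frac{\mathrm d\nu_k(s)}{A(s)-\la}.\label{eq:nu}
\end{align}
The measure $\nu_k$ defined in this way on $0<\re s\le\de$ does not depend on $\la$. For every $M$,
\begin{equation}\label{eq:decay}
\int(\re s)^{-M}\dd|\nu_k|\le C_Mk^{-M},\qquad \e^{kx}|\ell_k(x,\la)|\le C_Mk^{-M}.
\end{equation}
The first bound follows from $\db A=O((\re s)^{2M})$. For the second, integrate by parts $M$ times in $\tht$ in \eqref{eq:nu}: by \eqref{eq:lower} and the flatness of $\db A$, each derivative of $\db A/(A-\la)$ is uniformly bounded.

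For $\mu\in\Omega$ and $r\ge0$, let $\psi_r(\cdot,\mu)$ be the extension of
\[\sum_{k\ge1}t^{-k}\int\frac{\mathrm d\nu_k}{(A-\mu)^{r+1}},\]
and write $\psi\equiv\psi_0$. By \eqref{eq:lower} and \eqref{eq:decay}, for fixed $r$ these series form a bounded subset of $C^\infty(\bT)$. By dominated convergence, $\psi_r$ and its $s$-derivatives are continuous in $\mu$, and smooth along smooth arcs of $\Omega$.

\begin{lemma}\label{lm:psi}
Let $\mu\in\Omega$ and $K\in\mathbb N$. The following estimates are uniform.
\begin{enumerate}[\upshape(a)]
\item For $\la\in\Omega$ we have $\psi(s,\la)=\sum_{r<K}\psi_r(s,\mu)(\la-\mu)^r+O(|\la-\mu|^K)$, and likewise for each $s$-derivative.
\item For $\la\in\Omega_n$ and $\re s=Lh$,
\[\sum_{k\ge1}\ell_k(Lh,\la)\e^{ks}=\sum_{r<K}\psi_r(s,\mu)(\la-\mu)^r+O(|\la-\mu|^K)+O(h^\infty).\]
\item If $f\in H^\infty$, then all the $\psi_r$ vanish.
\end{enumerate}
\end{lemma}

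\begin{proof}
Integrate
\[\frac1{A-\la}=\sum_{r<K}\frac{(\la-\mu)^r}{(A-\mu)^{r+1}}+\frac{(\la-\mu)^K}{(A-\mu)^K(A-\la)}\]
against $\nu_k$ and use \eqref{eq:lower} and \eqref{eq:decay}. This proves (a). In (b), the indices $k>1/(2Lh)$ contribute $O(h^\infty)$ to both sides. For the other indices the cut-off equals $1$ and $|\e^{ks}|\le2$. We integrate the same identity over $\re s\ge Lh$, and note that the integral of $(A-\mu)^{-r-1}$ over $\re s<Lh$ is $O(h^Mk^{-2})$ for every $M$.

If $f\in H^\infty$, then $\log f\in H^\infty$ by (i). So $A(s)=a(\e^{-s})$ for $\re s>0$, and $\nu_k$ is carried by the line $\re s=\de$. For $\la$ near $\Omega$, the function $b(t)-\la t$ has winding number zero on $|t|=\e^{-\de}$, and hence an analytic logarithm inside this circle. Thus $\int(A-\la)^{-1}\dd\nu_k=0$ near $\Omega$, and differentiation in $\la$ gives (c).
\end{proof}

\subsection{Expansions of the determinant}

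Expressing a determinant with nonzero winding number through a corner of an inverse Toeplitz matrix, and approximating this inverse by Wiener--Hopf factors, is a known technique; see \cite{BW,Wi}. We need a version that is uniform on $\Omega_n$.

\begin{theorem}\label{th:det}
Assume \textup{(i)}. For large $n$ and all $\la\in\Omega_n$ we have $D_N(b-\la t)\ne0$, and uniformly
\begin{equation}\label{eq:det}
\beta_n(\la)\equiv\frac{(-1)^nD_n(a-\la)}{D_N(b-\la t)}=\frac1{2\pi\ii}\int_{Lh-\ii\pi}^{Lh+\ii\pi}\frac{\exp\big(2\sum_{k\ge1}\ell_k(Lh,\la)\e^{ks}\big)}{A(s)-\la}\,\e^{Ns}\dd s+O(h^\infty).
\end{equation}
\end{theorem}

\begin{proof}
Let $x=Lh$ and define on $\bT$
\[d(\e^{-\ii\tht})=B_\la(x+\ii\tht),\quad d_-(t)=\exp\sum_{k\ge1}\ell_k(x,\la)\e^{kx}t^{-k},\quad d_+=\frac d{d_-},\quad\varrho=\frac{d_-}{d_+}=\frac{d_-^2}d.\]
Then $d_+^{\pm1}\in H^\infty$, and $d_-^{\pm1}-1$ has only Fourier modes of negative index. By \eqref{eq:decay}, $d_-^{\pm1}$ stays bounded in $C^\infty(\bT)$. By \eqref{eq:lower}, the $C^1$ norms of $d$ and $\varrho$, and hence their Wiener norms, are $O(h^{-C})$.

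Let $P_{\ge0}$, $P_{>n}$, and so on, be the projections onto the indicated Fourier modes. For a polynomial $y$ of degree at most $n$, put $y'=P_{\ge0}(d_-^{-1}y)$, $y''=P_{>n}(\varrho y')$, and
\[w=d_-^{-1}P_{\le n}(\varrho y')=d_+^{-1}y'-d_-^{-1}y''.\]
The first expression shows that $P_{>n}w=0$. The second gives $P_{<0}w=-P_{<0}(d_-^{-1}y'')$. This involves only the modes of $d_-^{-1}$ of index less than $-n$, so its Wiener norm is $O(h^\infty)\|y\|$. Moreover, the modes $0,\dots,n$ of $dw=d_-y'-d_+y''$ are those of $y$. Hence the operator $X\colon y\mapsto P_{\ge0}w$ satisfies
\[T_N(d)X=I+O(h^\infty),\qquad\|X\|=O(h^{-C}).\]
Taking $y=1$, we see that the $(n,0)$ entry of $X$ is $\varrho_n$.

Next, \eqref{eq:ddx} applied to $B_\la(s)\e^{ks}$ gives $\e^{kx}d_k=(b-\la t)_k+O(h^\infty)$ for $|k|\le n$. With $\Delta=\operatorname{diag}(\e^{-kx})_{k=0}^n$, this says that $T_N(b-\la t)=\Delta^{-1}T_N(d)\Delta+O(h^\infty)$. Since $\|\Delta^{\pm1}\|\le\e^L$, the matrix $T_N(b-\la t)$ is invertible, and the $(n,0)$ entry of its inverse is $\e^{nx}\varrho_n+O(h^\infty)$. By Cramer's rule this entry is $\beta_n(\la)$, while $\e^{nx}\varrho_n$ is the integral term in \eqref{eq:det}.
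\end{proof}

For $L\ge0$, let $\gamma_L$ be the contour that comes from infinity along $\arg u=-\ph$, follows the circle $|u|=L$ counterclockwise, and leaves along $\arg u=\ph$. We recall Hankel's formula and its consequence for the Mittag-Leffler function (see \cite{PS}): for $L>0$ and $|z|<L^\al$,
\begin{equation}\label{eq:hankel}
\frac1{2\pi\ii}\int_{\gamma_L}u^{\beta}\e^u\dd u=\frac1{\Gamma(-\beta)},\qquad
E_{\al,\beta}(z)\equiv\sum_{k\ge0}\frac{z^k}{\Gamma(\al k+\beta)}=\frac1{2\pi\ii}\int_{\gamma_L}\frac{u^{\al-\beta}\e^u}{u^\al-z}\dd u.
\end{equation}
Let $\gamma_{L,n}$ be the part of $\gamma_L$ with $\re u\ge-\sqrt N$. Let $\mathcal C_L$ be the closed curve on the cylinder formed by $h\gamma_{L,n}$ and the vertical segment that joins its ends through $-\sqrt h+\ii\pi$. On this segment $|\e^{Ns}|=\e^{-\sqrt N}=O(h^\infty)$.

\begin{lemma}\label{lm:origin}
Assume \textup{(i)}. There are entire functions $F_{r,m}$ such that, for all $R,K>0$ and large $n$, the function $D_n(a-h^\al z)$ is on $|z|\le R$ the product of a zero-free analytic function and of
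\begin{equation}\label{eq:origin}
\mathcal E_n(z)=E_{\al,\al}(z)+\sum_{\substack{r\ge0,\ m\ge1\\ \al r+m<K}}F_{r,m}(z)h^{\al r+m}+O(h^K).
\end{equation}
If $f\in H^\infty$, then $F_{r,m}=0$ for $r\ge1$.
\end{lemma}

\begin{proof}
Let $\la=h^\al z$ and $W(s,\la)=\exp\big(2\sum_{r<M}\psi_r(s,0)\la^r\big)$, with $M$ large. By Lemma~\ref{lm:psi}(b), replacing the numerator in \eqref{eq:det} by $W$ causes an error $O(h^{\al M-\al})$. Between the line $\re s=Lh$ and $\mathcal C_L$ we have $|A-\la|\ge Rh^\al$, $|\e^{Ns}|\le\e^L$, and $|\re s|\le\sqrt h$. The $\db$-derivative of the integrand is therefore $O(h^\infty)$ there, and Green's formula lets us move the path to $\mathcal C_L$. Putting $s=hu$, we get
\[\mathcal E_n(z)\equiv\frac{h^{\al-1}\beta_n(\la)}{W(0,\la)}=\frac1{2\pi\ii}\int_{\gamma_{L,n}}\Phi(hu,h^\al z)\e^u\dd u+O(h^K),\qquad\Phi(s,\la)=\frac{W(s,\la)/W(0,\la)}{u^\al g(s)-z}.\]
Regard $u$ and $z$ as parameters in $\Phi$. For small $s$ the denominator has modulus at least $|u|^\al/4$, so each derivative of $\Phi$ is uniformly bounded near $(0,0)$. Taylor's formula of order $M$ leaves a remainder $O((h|u|+h^\al)^M)$, whose contribution is $O(h^K)$. In the Taylor terms we may replace $\gamma_{L,n}$ by $\gamma_L$.

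The monomial $s^m\la^r$ then produces a term $F_{r,m}(z)h^{\al r+m}$. Its coefficient is independent of $M>r$ and, by Cauchy's theorem, of large $L$, so it is entire. Since $\Phi(0,\la)=1/(u^\al-z)$, the terms with $m=0$ reduce to $E_{\al,\al}(z)$. If $f\in H^\infty$, then $W=1$.
\end{proof}

For the rest of this section we assume (i) and (ii). For $0\le l\le k$ put
\[G_{k,l}(z)\equiv-\Gamma(-\al)\frac{z^2}{2\pi\ii}\int_{\gamma_0}\frac{u^{k+\al l}\e^u}{(u^\al-z)^{l+1}}\dd u,\qquad|z|\ge1,\quad|\arg z|\le\al\ph_1.\]
These functions are analytic and bounded, because $|u^\al-z|\ge c(|u|^\al+|z|)$. For $l=0$ one also uses $\int_{\gamma_0}u^k\e^u\dd u=0$. By \eqref{eq:hankel}, $G\equiv G_{0,0}$ satisfies $G(z)=1+O(1/z)$.

For a large constant $R_0$, let
\[Z_n\equiv\{\ze\colon|\ze|\ge R_0,\ -4\log|\ze|\le\re\ze\le-1,\ |\im\ze|\le4N\}.\]
With $\ze\in Z_n$ we associate
\[\si=h\ze,\qquad\la=A(\si),\qquad z=N^\al\la=\ze^\al g(\si).\]
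Then $|\arg\ze|\le\ph_0$ and $\re\si=O(h\log N)$, so $\la\in\cD(a)$ by Lemma~\ref{lm:geom}. Put
\[V(s,\la)\equiv\exp\big(2\psi(s,\la)-2\psi(0,\la)\big).\]
Let $v_{r,k}(\la)$ and $w_{k,l}(\la)$ be the $k$th Taylor coefficients at $s=0$ of $g^{r+1}V$ and $(1-g)^lV$, respectively. They are polynomials in the derivatives $\partial^m\psi(0,\la)$, and $v_{0,0}=w_{0,0}=1$.

\begin{lemma}\label{lm:pole}
For $\ze\in Z_n$,
\begin{equation}\label{eq:pole}
\beta_n(\la)=h^{1-\al}\e^{2\psi(0,\la)}\bigg\{\frac{V(\si,\la)\,\e^\ze}{\al\ze^{\al-1}g_*(\si)}-\frac{H_n(\ze)}{\Gamma(-\al)z^2}\bigg\},
\end{equation}
where $H_n$ is continuous and, for every $K\in\mathbb N$, uniformly on $Z_n$,
\begin{equation}\label{eq:Ha}
H_n(\ze)=\sum_{0\le r,k<K}\frac{\Gamma(-\al)\,v_{r,k}(\la)}{\Gamma(-\al-\al r-k)}\,\frac{h^k}{z^r}+O(h^K+|z|^{-K}).
\end{equation}
There is a constant $\si_0>0$ such that, for $|\si|\le\si_0$, also
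\begin{equation}\label{eq:Hb}
H_n(\ze)=\sum_{0\le l\le k<K}w_{k,l}(\la)G_{k,l}(z)h^k+O(h^K).
\end{equation}
\end{lemma}

\begin{proof}
Define $H_n$ by \eqref{eq:pole}; it is then continuous. By Lemma~\ref{lm:psi}(b) with $\mu=\la$, the numerator in \eqref{eq:det} may be replaced by $\e^{2\psi(s,\la)}$. The point $\si$ lies between the line $\re s=Lh$ and $\mathcal C_0$, at distance at least $ch$ from both. Remove from this region the disk $|s-\si|<h^M$, with $M$ large. On what remains, $|A-\la|\ge ch^{2M}$ by Lemma~\ref{lm:geom}, so the $\db$-derivative of the integrand is $O(h^\infty)$. On the small circle,
\[A(s)-\la=\partial A(\si)(s-\si)\big(1+O(h^{M-C})\big),\]
with $C$ independent of $M$. Since $M$ is arbitrary, Green's formula yields the pole term of \eqref{eq:pole} and
\begin{equation}\label{eq:Hint}
H_n(\ze)=-\Gamma(-\al)\frac{z^2}{2\pi\ii}\int_{\gamma_{0,n}}\frac{V(hu,\la)\,\e^u}{u^\al g(hu)-z}\dd u+O(h^\infty).
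\end{equation}

Choose $\si_0$ so that $|\si|\le\si_0$ implies $|\arg z|\le\al\ph_1$. For $u\in\gamma_{0,n}$ and $|s|\le h|u|$ we have
\begin{equation}\label{eq:sep}
|u^\al g(s)-z|\ge c(|u|^\al+|z|).
\end{equation}
If $|\si|\le\si_0$, this holds because $u^\al g(s)$ has argument $\pm\al\ph+o(1)$. Otherwise it holds because $|z|\ge cN^\al$ and $|u|^\al=O(N^{\al/2})$.

To prove \eqref{eq:Ha}, put $U=u^\al g(hu)$ and insert
\[\frac1{U-z}=-\frac1z-\sum_{r<K}\frac{U^{r+1}}{z^{r+2}}+\frac{U^{K+1}}{z^{K+1}(U-z)}\]
in \eqref{eq:Hint}. By \eqref{eq:sep}, the last term contributes $O(|z|^{-K})$. In the other terms we expand $V$ and $g^{r+1}V$ in powers of $hu$ and apply \eqref{eq:hankel}. The term $-1/z$ contributes $O(h^\infty)$, since $1/\Gamma(-k)=0$ for $k=0,1,\dots$ and $|z|=O(N^2)$. The sum over $r$ gives the sum in \eqref{eq:Ha}.

To prove \eqref{eq:Hb}, note that the coefficient of $s^k$ in the Taylor series of $V(s,\la)/(u^\al g(s)-z)$ is $\sum_{l\le k}w_{k,l}(\la)u^{\al l}(u^\al-z)^{-l-1}$. If we keep the terms with $k<K+2$, then by \eqref{eq:sep} the error in $H_n$ is $O(|z|h^{K+2})=O(h^K)$. The terms with $k=K,K+1$ are also $O(h^K)$, because the $G_{k,l}$ are bounded.
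\end{proof}

\subsection{Counting the eigenvalues}

For $j\in\bZ\setminus\{0\}$ put
\[\tau_j\equiv\pi\ii(2j+\sgn j)+\log\frac{\al^2}{\Gamma(1-\al)},\qquad\ze_j^0\equiv\tau_j-(1+\al)\log(2\pi\ii j),\]
and let $\Theta(\ze)\equiv\log G(\ze^\al)-(1+\al)\log\ze$. The $\tau_j$ are all the logarithms of the real number $\al/\Gamma(-\al)$, with two exceptions. The asymptotics and numbering of Mittag-Leffler zeros are classical \cite{PS}. We include a proof because we need the exact count in our labeling.

\begin{lemma}\label{lm:ML}
The zeros of $E_{\al,\al}$, repeated according to multiplicity, can be labeled $z_j$, $j\in\bZ\setminus\{0\}$, so that for large $|j|$ the zero $z_j$ is simple and
\[z_j=\ze_j^\al,\qquad\ze_j=\tau_j+\Theta(\ze_j)=\ze_j^0+o(1).\]
\end{lemma}

\begin{proof}
Let $|z|$ be large. Shrinking $\gamma_L$ to $\gamma_0$ in \eqref{eq:hankel} gives
\[-\Gamma(-\al)z^2E_{\al,\al}(z)=Y+G(z),\qquad Y=-\frac{\Gamma(-\al)}\al\ze^{1+\al}\e^\ze,\]
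for $z=\ze^\al$ with $|\arg\ze|\le\ph_1$. For $\al\ph_1\le|\arg z|\le\pi$ we use the rays $\arg u=\pm\ph_0$ instead. No pole is crossed, and the left side equals $1+O(1/z)$.

For $|j|>J$, with $J$ large, the map $\tau_j+\Theta$ sends the disk $|\ze-\ze_j^0|\le1$ into a concentric disk of radius $o(1)$. Its fixed point $\ze_j$ gives a zero $z_j=\ze_j^\al$. These zeros are distinct, and $|\ze_j|=|\im\tau_j|-(1+\al)\frac\pi2+o(1)$.

Let $T=\im\tau_m$ with $m$ large, and $\rho=T+\pi-(1+\al)\frac\pi2$. Write
\[Y=\exp\big(\ze+(1+\al)\log\ze-\tau_m-\pi\ii\big)\]
and let $\ze$ run along $|\ze|=\rho$ from argument $0$ to $\ph_1$. Then $|Y|$ decreases from a large value to a small one. The imaginary part of the exponent starts at $-T-\pi$. It is $o(1)$ while $\frac12\le|Y|\le2$, because there $\re\ze=O(\log\rho)$. Hence $Y+G$ does not vanish, and its argument increases by $T+\pi+o(1)$.

Taking into account the factor $z^2$ and the symmetry about the real axis, we find that $E_{\al,\al}$ has $T/\pi-1$ zeros in $|z|<\rho^\al$. This is also the number of indices $j$ with $|\im\tau_j|\le T$. Thus, after each $z_j$ with $|j|>J$ has been counted once, exactly $2J$ zeros remain in every such disk. We give them the labels $0<|j|\le J$.
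\end{proof}

Define
\[\eta(\si)\equiv\log g_*(\si)-2\log g(\si)-2\psi(\si,A(\si))+2\psi(0,A(\si)).\]
By \eqref{eq:pole}, $A(h\ze)$ is an eigenvalue of $T_n(a)$ whenever $\ze\in Z_n$ solves
\begin{equation}\label{eq:main}
\ze=\tau_j-(1+\al)\log\ze+\eta(h\ze)+\log H_n(\ze).
\end{equation}

\begin{theorem}\label{th:count}
There are $J\in\mathbb N$ and $\eps>0$ such that, for large $n$, the eigenvalues of $T_n(a)$ can be labeled $\la_{j,n}$, $j\in I_n$, with the following properties. For each fixed $j$, $N^\al\la_{j,n}\to z_j$. For $|j|>J$, the eigenvalue $\la_{j,n}$ is simple and equals $A(h\ze_{j,n})$, where $\ze_{j,n}\in Z_n$ solves \eqref{eq:main} and
\begin{align}
\ze_{j,n}&=\ze_j^0+\eta(\ii\tht_{j,n})+O\big(|j|^{-1}\log|j|+|j|^{-\al}\big),\label{eq:loc1}\\
\ze_{j,n}&=\ze_j+O(|j|h)\qquad\text{if }|j|\le\eps N.\label{eq:loc2}
\end{align}
\end{theorem}

\begin{proof}
\emph{Existence.} For $|j|>J$, the closed unit disk centered at $\ze_j^0+\eta(\ii\tht_{j,n})$ lies in $Z_n$, and on it $h\ze=\ii\tht_{j,n}(1+O(|j|^{-1}\log|j|))$. By Lemma~\ref{lm:psi}(a) and \eqref{eq:Ha} with $K=1$, the right side of \eqref{eq:main} differs from the center by the error term in \eqref{eq:loc1}. If $J$ is large, Brouwer's theorem gives a solution $\ze_{j,n}$ satisfying \eqref{eq:loc1}.

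Let $|j|\le\eps N$, with $\eps$ so small that \eqref{eq:Hb} applies. The bounded quantity $y=\ze_{j,n}-\ze_j$ satisfies
\begin{equation}\label{eq:y}
y-\Theta(\ze_j+y)+\Theta(\ze_j)=\eta(\si)+\log H_n(\ze_{j,n})-\log G(\ze_{j,n}^\al),\qquad\si=h\ze_{j,n}.
\end{equation}
We have $\eta(\si)=O(|\si|)$ and $H_n(\ze_{j,n})=G(\ze_{j,n}^\al g(\si))+O(h)$. Cauchy's estimate gives $G'(z)=O(1/z)$ and $\Theta'=O(1/|j|)$ at the points in question. So the right side of \eqref{eq:y} is $O(|j|h)$, and \eqref{eq:loc2} follows.

\emph{Distinctness.} We first show that
\begin{equation}\label{eq:seam}
\eta(\ii\pi)-\eta(-\ii\pi)=(\al-1)\pi\ii.
\end{equation}
The terms with $\psi$ are periodic. By the definition of $A$, the increment of $\log g$ from $-\ii\pi$ to $\ii\pi$ is $(2-\al)\pi\ii$. The increment of $\log g_*$ is $\ii$ times the rotation of the tangent along the smooth part of the curve $A(\ii\tht)$. At the corner the tangent jumps by $(\al-1)\pi\in(-\pi,\pi)$. By Hopf's theorem, the total rotation along a positively oriented, piecewise regular Jordan curve without cusps is $2\pi$. The increment of $\log g_*$ is therefore $(3-\al)\pi\ii$, which proves \eqref{eq:seam}.

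Suppose that $A(h\ze_{j,n})=A(h\ze_{j',n})$ with $j>j'$. By Lemma~\ref{lm:geom}, $\ze_{j,n}-\ze_{j',n}\in2\pi\ii N\bZ$, and by \eqref{eq:main} this difference is not zero. By \eqref{eq:loc1} it must be $2\pi\ii N$, and both $j$ and $-j'$ equal $N/2+O(\log N)$. But then \eqref{eq:loc1} and \eqref{eq:seam} give $\ze_{j,n}-\ze_{j',n}=2\pi\ii(j-j')+o(1)$. Thus $j-j'=N$, which is impossible in $I_n$.

\emph{Completeness.} We have found $n-2J$ distinct eigenvalues. Take $J$ so large that $z_j$ is simple for $|j|>J$. Lemma~\ref{lm:origin} and Hurwitz's theorem provide $2J$ eigenvalues, counted with multiplicity, with $N^\al\la_{j,n}\to z_j$ for $0<|j|\le J$. For large $n$ they differ from the previous ones. Indeed, for $|j|>J$ we have $|N^\al\la_{j,n}|\ge c|j|^\al$, which leaves only boundedly many indices to consider, and for those \eqref{eq:loc2} gives $N^\al\la_{j,n}\to z_j$. All $n$ eigenvalues are now accounted for, so those with $|j|>J$ are simple.
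\end{proof}

\subsection{Iteration}

As in \cite{BGS}, the full expansion comes from iterating the eigenvalue equation. Let $x=(x_1,\dots,x_d)$ be bounded quantities depending on $(j,n)$, and let $\cB$ be an algebra of bounded functions of $(j,n)$. We write $X\sim\widehat X(x)$ if $\widehat X$ is a formal power series over $\cB$ and, for every $K$, $X$ differs from the sum of its terms of degree less than $K$ by $O(|x|^K)$. Such expansions can be added and multiplied, and those without constant term can be substituted into others.

\begin{lemma}\label{lm:iter}
Suppose that $y=O(|x|)$ and $y\sim\Psi(x,y)$, where $\Psi$ contains neither a constant term nor the monomial $y$. Then $y\sim\widehat y(x)$, where $\widehat y$ is the unique formal solution of $\widehat y=\Psi(x,\widehat y)$ without constant term.
\end{lemma}

\begin{proof}
The formal iteration $y_1=0$, $y_{K+1}=\Psi(x,y_K)$ fixes one more degree at each step, and so determines $\widehat y$. Each truncation of $\Psi$ has $y$-derivative $O(|x|)$ when $y=O(|x|)$. Hence an approximation of $y$ with error $O(|x|^K)$, substituted into the truncation of degree $K$, gives one with error $O(|x|^{K+1})$. The claim follows by induction.
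\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:inner}]
We use the labeling of Theorem~\ref{th:count}. For $|j|\le J$, \eqref{eq:inner} only says that $\la_{j,n}/A(\ii\tht_{j,n})$ is bounded, which is true. Let $\pm j>J$, with the sign fixed, and write $\tht=\tht_{j,n}$. Let $\cB$ consist of the functions of $\tht$ that are continuous for $0\le\pm\tht\le\pi$ and smooth for $\tht\ne0$. Put
\[x_1=\frac1{|j|},\qquad x_2=\frac1{|j|^\al},\qquad x_3=\frac{\log|j|}{|j|},\qquad\ze_{j,n}=2\pi\ii j(1+y).\]
Then $y=O(x_3)$ by \eqref{eq:loc1}, and $\si=\ii\tht(1+y)$. Equation \eqref{eq:main} becomes
\begin{equation}\label{eq:iterA}
\pm2\pi\ii y=-(1+\al)x_3+x_1\big\{\kappa_\pm-(1+\al)\log(1+y)+\eta(\si)+\log H_n\big\},
\end{equation}
where
\[\kappa_\pm=\log\frac{\al^2}{\Gamma(1-\al)}-(1+\al)\log(2\pi)\pm(1-\al)\frac{\pi\ii}2.\]

By Taylor's formula at $\ii\tht$, the quantities $\log g(\si)$, $\log g_*(\si)$, and
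\begin{equation}\label{eq:ratio}
\frac{\la_{j,n}}{A(\ii\tht)}=(1+y)^\al\frac{g(\si)}{g(\ii\tht)}
\end{equation}
have expansions in $y$ over $\cB$. By Lemma~\ref{lm:psi}(a) with $\mu=A(\ii\tht)$, so do $\eta(\si)$ and all the $v_{r,k}(\la_{j,n})$. Moreover,
\[h=\frac{|\tht|}{2\pi}x_1,\qquad\frac1z=\frac{x_2}{(\pm2\pi\ii)^\al(1+y)^\al g(\si)}.\]
Thus \eqref{eq:Ha} shows that the braces in \eqref{eq:iterA} have an expansion in $(x_1,x_2,y)$ over $\cB$.

Lemma~\ref{lm:iter} now gives an expansion of $y$ in $(x_1,x_2,x_3)$, each monomial of which contains $x_1$ or $x_3$. We insert it in \eqref{eq:ratio}. Since $x_1^{m-\ell}x_2^rx_3^\ell=\log^\ell|j|/|j|^{\al r+m}$ and $|x|=O(|j|^{-c})$, a sufficiently long truncation yields \eqref{eq:inner}.
\end{proof}

The first step of the iteration gives, with $t=\e^{-\ii\tht}$ and $\pm\tht>0$,
\begin{equation}\label{eq:first}
p_{0,1,1}(\tht)=(1+\al)\frac{|\tht|}{2\pi}\frac{ta'(t)}{a(t)},\qquad p_{0,1,0}(\tht)=-\frac{|\tht|}{2\pi}\frac{ta'(t)}{a(t)}\big(\kappa_\pm+\eta(\ii\tht)\big).
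\end{equation}

\section{Extreme eigenvalues}\label{sc:extreme}

For Hessenberg matrices with $\al<1$, it was shown in \cite{BGM} that the extreme eigenvalues behave like constant multiples of $N^{-\al}$. Conjecture~3.1 of \cite{BGS} proposes a continuation in the powers $N^{-\al-\ell}$, for a fixed proportion of the indices. The next theorem gives all the terms, uniformly in $j$.

\begin{theorem}\label{th:extreme}
Let $a$ satisfy \textup{(i)} and \textup{(ii)}, and label the eigenvalues as in Theorem~\ref{th:count}. For every $K>0$, all large $n$, and all $j\in I_n$ such that $z_j$ is a simple zero of $E_{\al,\al}$,
\begin{equation}\label{eq:extreme}
\la_{j,n}=\frac{z_j}{N^\al}\bigg\{1+\sum_{\substack{r\ge0,\ m\ge1\\ \al r+m<K}}q_{r,m}(j)\Big(\frac{|j|}N\Big)^{\al r+m}+O\Big(\Big(\frac{|j|}N\Big)^{K}\Big)\bigg\},
\end{equation}
where
\begin{itemize}
\item the constant in the remainder depends only on $a$ and $K$;
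\item each $q_{r,m}$ is a bounded sequence depending only on $a$;
\item $q_{r,m}=0$ for $r\ge1$ if $f\in H^\infty$.
\end{itemize}
The simplicity condition excludes no index if $\al<1$, and at most finitely many if $\al>1$.
\end{theorem}

The following result covers multiple zeros as well. It needs neither $\al<2$ nor any condition on the curve $\cR(a)$.

\begin{theorem}\label{th:fixed}
Let $a$ satisfy \textup{(i)}, and consider the numbers $N^\al\la$, where $\la$ runs over the eigenvalues of $T_n(a)$. Their finite limit points as $n\to\infty$ are the zeros of $E_{\al,\al}$. A zero $z_*$ of multiplicity $d$ attracts exactly $d$ of them, and for every $k\ge1$ the sum of the $k$th powers of these $d$ numbers has an asymptotic expansion
\[dz_*^k+\sum_{r\ge0}\sum_{m\ge1}c_{k,r,m}h^{\al r+m},\]
in which only $r=0$ occurs if $f\in H^\infty$. If $d=1$, the expansion of the eigenvalue begins with
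\begin{equation}\label{eq:two}
\la=\frac{z_*}{N^\al}\bigg\{1+\frac1N\Big(2g_1-\al w_1+g_1\frac{E_{\al,\al-2}(z_*)}{E_{\al,\al-1}(z_*)}\Big)+O(h^2+h^{1+\al})\bigg\},
\end{equation}
where $g_1=1-\frac\al2-f'(1)$ and $w_1=2\sum_{k\ge1}k(\log f)_{-k}$.
\end{theorem}

\begin{proof}
The assertions on limit points follow from Lemma~\ref{lm:origin} and Hurwitz's theorem. The power sum equals $\frac1{2\pi\ii}\oint z^k\mathcal E_n'(z)/\mathcal E_n(z)\dd z$ over a small circle about $z_*$. We insert \eqref{eq:origin}, which may be differentiated by Cauchy's estimate, and expand.

Since $\ell_k(x,0)\to(\log f)_{-k}$ as $x\to0$, we have $2\partial\psi(0,0)=w_1$. Also $\partial g(0)=g_1$. The proof of Lemma~\ref{lm:origin} and an integration by parts give
\[F_{0,1}=\frac1{2\pi\ii}\int_{\gamma_L}\Big(\frac{w_1u}{u^\al-z}-\frac{g_1u^{\al+1}}{(u^\al-z)^2}\Big)\e^u\dd u=\Big(w_1-\frac{2g_1}\al\Big)E_{\al,\al-1}-\frac{g_1}\al E_{\al,\al-2}.\]
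A simple zero is displaced to first order by $-hF_{0,1}(z_*)/E_{\al,\al}'(z_*)$. The identity $E_{\al,\al-1}=(\al-1)E_{\al,\al}+\al zE_{\al,\al}'$ now gives \eqref{eq:two}.
\end{proof}

It remains to exclude multiple zeros for $\al<1$. Zero-free sectors and multiple zeros of Mittag-Leffler functions are discussed in \cite{PS}, but we do not know a reference for the following fact.

\begin{lemma}\label{lm:simple}
If $0<\al<1$, then all the zeros of $E_{\al,\al}$ are simple.
\end{lemma}

\begin{proof}
The origin is not a zero. Write $z=\ze^\al$, where $\ze=\rho\e^{\ii\phi}$ lies on the Riemann surface of the logarithm and $|\phi|\le\pi/\al$. Put
\[F(\ze)=\ze^{\al-1}E_{\al,\al}(\ze^\al),\qquad k(y)=\frac1{\cosh\al y-\cos\al\pi}.\]
The only poles of $k$ with $|\im y|\le\pi/\al$ are the simple poles $\pm\pi\ii$. We collapse the contour in \eqref{eq:hankel} onto the negative axis and substitute $u=-\ze\e^y$. For $|\phi|\ne\pi$ this gives
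\begin{equation}\label{eq:F}
F(\ze)=\frac{\e^\ze}\al\mathbf 1_{\{|\phi|<\pi\}}+\frac{\sin\al\pi}{2\pi}\int_{\im y=-\phi}k(y)\exp(y-\ze\e^y)\dd y.
\end{equation}

\emph{The case $|\phi|\le\pi$.} For $|\phi|<\pi$, Cauchy's theorem allows us to keep the line of integration fixed while differentiating. Hence
\begin{equation}\label{eq:FF}
F(\ze)-F'(\ze)=\frac{\sin\al\pi}{\pi}\int_{\im y=-\phi}Q(y)\,\e^{3y/2}\exp(-\ze\e^y)\dd y,\qquad Q(y)=k(y)\cosh\frac y2.
\end{equation}
The function $Q$ is analytic on the closed strip $|\im y|\le\pi$, so \eqref{eq:FF} extends by continuity to $|\phi|=\pi$. On the boundary of the strip,
\[\re\frac1{Q(v\pm\pi\ii)}=\sin(\al\pi)\frac{\sinh\al v}{\sinh(v/2)}>0\qquad(v\in\mathbb R).\]
The strip has width $2\pi$, and $Q(y)=O(\e^{(1/2-\al)|\re y|})$ in it. The Phragm\'en--Lindel\"of principle therefore applies to $\e^{-Q}$ and shows that $\re Q>0$ on the whole strip. The remaining factor of the integrand in \eqref{eq:FF} has constant argument on the line. Thus $F\ne F'$, and $z$ is not a multiple zero.

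\emph{The case $\pi<|\phi|\le\pi/\al$.} We show that $F(\ze)\ne0$. Otherwise \eqref{eq:F} gives
\[\int_{\mathbb R}k(v-\ii\phi)p(v)\dd v=0,\qquad p(v)=\exp(v-\rho\e^v).\]
The positive function $p$ first increases, then decreases, and tends to $0$ at $\pm\infty$. Put
\[U_\xi(v)=\cos(\al\phi)\cosh\al v-\cos\al\pi+\xi\sinh\al v,\qquad\omega(v)=|k(v-\ii\phi)|^2.\]
Then $k(v-\ii\phi)=\big(U_0(v)+\ii\sin(\al\phi)\sinh\al v\big)\omega(v)$ and $U_0(0)<0$. If $\cos\al\phi\le0$, then $U_0<0$ everywhere, which is a contradiction.

So $\cos\al\phi>0$ and $\sin\al\phi\ne0$, and consequently $\int U_\xi\,\omega p\dd v=0$ for every real $\xi$. For $|\xi|<\cos\al\phi$, the convex function $U_\xi$ is negative exactly on a bounded interval $(v_-,v_+)$. As $\xi\to\cos\al\phi$, we have $v_-\to-\infty$ while $v_+$ has a finite limit, and symmetrically as $\xi\to-\cos\al\phi$. We can therefore choose $\xi$ with $p(v_-)=p(v_+)\equiv p_0$. Then $U_\xi(p-p_0)\le0$. Since $\omega$ is even,
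\[0=\int U_\xi\,\omega p\dd v\le p_0\int U_\xi\,\omega\dd v=p_0\re\int k(v-\ii\phi)\dd v.\]
The last integral does not change when the line is moved to $|\im y|=\pi/\al$, where $k<0$. This is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:extreme}]
The last assertion follows from Lemmas~\ref{lm:ML} and~\ref{lm:simple}. The indices $|j|\le J$ are covered by Theorem~\ref{th:fixed}.

Let $J<|j|\le\eps N$, and let $\cB$ be the algebra of bounded sequences in $j$. Put $x_1=|j|h$, $x_2=x_1^\al$, and $y=\ze_{j,n}-\ze_j$. Then $y=O(x_1)$ by \eqref{eq:loc2}. The quantities
\[h=\frac{x_1}{|j|},\quad\si=x_1\frac{\ze_j+y}{|j|},\quad\la=x_2\Big(\frac{\ze_j+y}{|j|}\Big)^\al g(\si),\quad\frac z{z_j}=\Big(1+\frac y{\ze_j}\Big)^\al g(\si)\]
have expansions in $(x_1,x_2,y)$ over $\cB$. By Lemma~\ref{lm:psi}(a) with $\mu=0$, so do $\eta(\si)$ and $w_{k,l}(\la)$. The same is true of $G_{k,l}(z)$ and $G(\ze_{j,n}^\al)$, because $w\mapsto G_{k,l}(z_j(1+w))$ is analytic and bounded on a fixed disk, uniformly in $j$.

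By \eqref{eq:Hb}, the right side of \eqref{eq:y} thus has an expansion over $\cB$. If we formally set $x_1=0$, then $h=\si=0$, $\eta=0$, and $H_n=G(\ze_{j,n}^\al)$, so this expansion is divisible by $x_1$. The left side of \eqref{eq:y} is $(1-\Theta'(\ze_j))y$ plus a series over $\cB$ divisible by $y^2$, and $|\Theta'(\ze_j)|\le\frac12$.

After division by $1-\Theta'(\ze_j)$, Lemma~\ref{lm:iter} gives an expansion of $y$ in $(x_1,x_2)$ that is divisible by $x_1$. Inserting it in $z/z_j$ proves \eqref{eq:extreme}. If $f\in H^\infty$, then $\psi=0$ and the $w_{k,l}$ are constants, so $x_2$ does not occur.

Finally, for $|j|>\eps N$, \eqref{eq:extreme} only says that $N^\al\la_{j,n}/z_j$ is bounded, which is clear.
\end{proof}

We can now decide the conjecture of \cite{BGS} for our class. Its index $n+1-j$ corresponds to our index $-j$.

\begin{corollary}\label{co:conj}
Let $a$ satisfy \textup{(i)} and \textup{(ii)}, with $0<\al<1$ and $f\in H^\infty$. For large $n$ all the eigenvalues of $T_n(a)$ are simple. There are numbers $q_\ell(j)=O(|j|^{\al+\ell})$ such that, for every $k\ge1$ and uniformly in $j\in I_n$,
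\[\la_{j,n}=\sum_{\ell=0}^{k-1}\frac{q_\ell(j)}{(n+1)^{\al+\ell}}+O\Big(\Big(\frac{|j|}n\Big)^{\al+k}\Big).\]
In particular, the conjectured remainder $O(n^{-\al-k})$ is correct for each fixed $j$. For $f=1$, no choice of $k$, $\eps>0$, and coefficients $q_\ell(j)$ makes that remainder uniform in $1\le j\le\eps n$.
\end{corollary}

\begin{proof}
Simplicity follows from Theorem~\ref{th:count} and Lemma~\ref{lm:simple}. The expansion is \eqref{eq:extreme}, because $z_j=O(|j|^\al)$.

Suppose that the uniform bound holds for $f=1$; we may assume $\eps<\frac12$. Letting $n\to\infty$ with $j$ fixed, we see that the coefficients are the ones just found. Choose a sequence $j\to\infty$ along which $q_\ell(j)/j^{\al+\ell}$ converges for every $\ell<k$. For $0<\tht<2\pi\eps$ take $N=\lfloor2\pi j/\tht\rfloor$. Theorem~\ref{th:inner} gives $\la_{j,n}\to(\ii\tht)^\al g(\ii\tht)$, so $g(\ii\tht)$ is a polynomial on this interval. This is impossible, since its logarithmic derivative $\ii(1-\frac\al2)+\frac\al2\cot\frac\tht2-\frac\al\tht$ is not rational.
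\end{proof}

\subsection{Algorithm}

Under (i) and (ii), the two expansions combine into a matrix-less rule for the whole spectrum. Given $K$, truncate both at order $2K$, and use \eqref{eq:inner} for $|j|>\sqrt N$ and \eqref{eq:extreme} for $|j|\le\sqrt N$. The relative error is then $O(n^{-K})$, uniformly in $j$.

If $\al>1$ and $E_{\al,\al}$ has a zero of multiplicity $d>1$, truncate the first $d$ power sums of Theorem~\ref{th:fixed} at order $dK$. Newton's identities then give a monic polynomial of degree $d$ with coefficient errors $O(h^{dK})$. Its roots approximate the $d$ numbers $N^\al\la_{j,n}$ within $O(h^K)$.

\section{Numerical example}\label{sc:num}

The following small computation checks \eqref{eq:two} and plays no role in the proofs. Take $a(t)=t^{-1}(1-t)^{3/2}$, so that $g_1=\frac14$ and $w_1=0$. The zero of $E_{3/2,3/2}$ nearest to the origin is $z_*\approx-5.075$. The power series give $E_{3/2,1/2}(z_*)\approx-0.4485$ and $E_{3/2,-1/2}(z_*)\approx1.242$. Hence the eigenvalue nearest to zero should satisfy $N^{3/2}\la\approx z_*(1-0.192/N)$, with error $O(N^{-2})$.

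\begin{center}
\begin{tabular}{lcccc}
\toprule
$n$&$1$&$2$&$3$&$4$\\ \midrule
$N^{3/2}\la$&$-4.24$&$-4.61$&$-4.76$&$-4.84$\\
two-term approximation&$-4.59$&$-4.75$&$-4.83$&$-4.88$\\
$N^2\times$ error&$1.4$&$1.2$&$1.1$&$1.1$\\ \bottomrule
\end{tabular}
\end{center}

\section{Future work}\label{sc:end}

The restriction on $\al$ in Theorem~\ref{th:inner} cannot simply be dropped. For $f=1$ and $\al=1$, every eigenvalue equals $-1$. For $f=1$ and $2<\al<4$, formula \eqref{eq:polar} shows that $\cR(a)$ is still a Jordan curve, but with the opposite orientation. Inside the unit disk, $a$ then takes each interior value twice, each exterior value once, and each $\mu\in\cR(a)\setminus\{0\}$ once. For $\la$ near $\mu$, the corresponding simple pole dominates the $n$th Taylor coefficient of $1/(b-\la t)$, which is $(-1)^nD_n(a-\la)$. So no eigenvalue approaches $\mu$. For these exponents Theorem~\ref{th:fixed} still describes the extreme eigenvalues, but the inner ones require a different formula.

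It would also be interesting to obtain uniform expansions of every order for symbols with several singular points, or with a two-sided factor $(1-t)^\gamma(1-1/t)^{\gamma'}$. In the latter case the factor $d_-$ in the proof of Theorem~\ref{th:det} is in general no longer smooth, and our argument does not apply.

\end{document}
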